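\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[thm]
\numberwithin{equation}{section}

\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lk}{lk}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\pu}{\mathrm{pu}}
\newcommand{\nc}{\mathrm{nc}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{The Payoff Region of a Strategic Game and Its Holes}
\author{Claude}
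\date{Autonomous unpublished manuscript}

\begin{abstract}
The topology of the noncooperative payoff region of an $n$-player finite game is studied together with that of the correlation gap, the set of interior points of the cooperative payoff region that independent mixing cannot reach.
For $n\geq 3$, and for games whose two regions have the same extreme points, the gaps are, up to homeomorphism, exactly the open regular neighborhoods of compact polyhedra of codimension at least two in $\R^n$.
The noncooperative payoff regions of three-player games have exactly the homotopy types of the compact connected polyhedra in $\R^3$, although none of them is a knotted solid torus.
For $n\geq 4$, these regions realize the cohomology ring of every compact connected polyhedron in $\R^n$, and also its homotopy type if it is simply connected or has codimension at least two.
\end{abstract}

\maketitle

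\section{Introduction}

In this paper, we ask what holes a noncooperative payoff region can have. In an $n$-player finite strategic game, the payoffs of correlated strategies fill a convex polytope $S_{\co}\subset\R^n$, and the payoffs of mixed-strategy profiles form a subset $S_{\nc}$ of it. \citet{TJ} showed that $S_{\nc}$ is compact and path-connected, and that its extreme points are pure payoffs which include all the vertices of $S_{\co}$. They also gave a game in which an extreme point of $S_{\nc}$ lies in the interior of $S_{\co}$. We shall see that such points matter for the topology of the payoffs that require correlation.

The corresponding question about \emph{equilibrium} payoffs has been settled. The sets of Nash equilibrium payoffs are the nonempty finite unions of rectangles for two players \citep{LSV}, and the nonempty compact semialgebraic sets for three or more \citep{Vig}. Feasible payoffs are more rigid, since incentives cannot be used to discard an unwanted profile. The closest topological results that we know concern the product numerical range of an operator, which in the diagonal case is the range of a planar payoff function. \citet{Puc} proved that it is simply connected for a tensor product of two operators, and presented diagonal examples with one hole for three factors and two holes for four factors.

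Our key theorem is an exact construction. Given $n\geq 3$ and a compact polyhedron $L\subset\R^n$ of dimension at most $n-2$, there is an $n$-player game whose noncooperative payoff region is a cube with a small open regular neighborhood of $L$ removed. Only three players have a choice in this game, and its two payoff regions have the same extreme points. Conversely, whenever no extreme point of $S_{\nc}$ is interior to $S_{\co}$, the set $\Int(S_{\co})\setminus S_{\nc}$ is homeomorphic to such a neighborhood. This classification is proved in Section~\ref{sec:holes}. Section~\ref{sec:examples} gives a three-player game for which the converse fails without the hypothesis on extreme points.

In Section~\ref{sec:app} we apply the construction to $S_{\nc}$ itself. We determine all its possible homotopy types for $n=3$, and all its possible homology groups and cohomology rings for every $n\geq 3$. For $n\geq 4$, we realize every finitely presented fundamental group, and the homotopy type of every compact connected polyhedron in $\R^n$ that is simply connected or has dimension at most $n-2$. We do not know whether this last restriction can be removed.

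\section{Preliminaries and Basic Properties}
\label{sec:basic}

Let $N=\{1,\dots,n\}$, and let $(N,(A_i)_{i\in N},(u_i)_{i\in N})$ be a finite strategic game. The payoff function $u=(u_1,\dots,u_n)$ is extended to mixed-strategy profiles by taking expectations. We write
\[
S_{\pu}=u\Bigl(\prod_{i\in N}A_i\Bigr),\qquad
S_{\nc}=u\Bigl(\prod_{i\in N}\Delta(A_i)\Bigr),\qquad
S_{\co}=\conv(S_{\pu}).
\]
Following \citet{TJ}, we call $x\in S$ an \emph{extreme point} of a set $S\subseteq\R^n$ if $x$ is not in the relative interior of a nondegenerate segment contained in $S$. They proved that $\ext(S_{\co})\subseteq\ext(S_{\nc})\subseteq S_{\pu}$.

\begin{Def}
The \emph{correlation gap} of a game is the open set
\[
S_{\gap}=\Int(S_{\co})\setminus S_{\nc},
\]
where the interior is taken in $\R^n$.
\end{Def}

A \emph{compact polyhedron} is a finite union of simplices, and a \emph{convex polyhedron} is a finite intersection of closed half-spaces. Connected sets are understood to be nonempty. Distances are measured in the maximum norm, and $\Sph^n=\R^n\cup\{\infty\}$. We use handle decompositions and the following facts of piecewise linear (PL) topology; see \citet[Chapters 3 and 6]{RS}.
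\begin{enumerate}
\item[(R1)] Let $\phi$ be affine on every simplex of a triangulated compact PL manifold and nonzero at every vertex. Then $\{\phi\leq 0\}$ is a regular neighborhood of the subcomplex spanned by the vertices where $\phi<0$. It is a PL manifold.
\item[(R2)] A compact neighborhood $V$ of a compact polyhedron $L$ in a PL sphere is regular if and only if it is a PL manifold that collapses to $L$. Any two regular neighborhoods of $L$ are ambient isotopic, and $V\setminus L\cong\partial V\times[0,1)$.
\item[(R3)] The closure of the complement of a compact $n$-dimensional PL submanifold of $\Sph^n$ is a PL manifold.
\end{enumerate}
The \emph{exterior} of $L\subset\Sph^n$ is the closure of the complement of a regular neighborhood of $L$.

The set $S_{\nc}$ is semialgebraic by the Tarski--Seidenberg theorem. The next lemma combines the triangulation theorem for functions \citep[Theorem~4.5]{Cos} with the theorem that semialgebraically homeomorphic compact polyhedra are PL homeomorphic \citep{SY}.

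\begin{lem}\label{lem:tri}
Let $F$ be a closed semialgebraic subset of a cube $B\subset\R^n$, and let $h$ be a linear function. There are a triangulated PL $n$-ball $K$, a subcomplex $J$, and a homeomorphism $\rho\colon |K|\to B$ such that $\rho(|J|)=F$ and $h\circ\rho$ is affine on every simplex.
\end{lem}

\begin{Rem}\label{rem:poly}
In particular, $S_{\nc}$ is homeomorphic to a compact connected polyhedron in $\R^n$.
\end{Rem}

Independence also imposes an elementary restriction on loops.

\begin{lem}\label{lem:loops}
The group $\pi_1(S_{\nc})$ is normally generated by the closed polygonal paths in $S_{\nc}$ with at most $n$ sides.
\end{lem}

\begin{proof}
Take the connected covering of $S_{\nc}$ associated with the normal subgroup generated by these paths. Since $\prod_{i}\Delta(A_i)$ is convex, $u$ has a lift $\tilde u$. Suppose that $u(\sigma)=u(\sigma')$, and move linearly from $\sigma$ to $\sigma'$ one player at a time. The payoff traces a closed polygonal path with at most $n$ sides. All lifts of this path are closed, so $\tilde u(\sigma)=\tilde u(\sigma')$. As $u$ is a quotient map onto $S_{\nc}$, the lift descends to a continuous section. Hence the covering has one sheet.
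\end{proof}

\begin{Rem}\label{rem:two}
A closed path with two sides is null-homotopic. So for $n=2$ the planar region $S_{\nc}$ is simply connected, and therefore contractible.
\end{Rem}

\section{Holes of Noncooperative Payoff Regions}
\label{sec:holes}

We first show that certain unions of convex polyhedra can be attained exactly by three players. We then write the complement of a neighborhood of any polyhedron of codimension two as such a union. For $d\geq 2$ and $R>0$, put
\[
\HH=\{\,x\in\R^d\mid x_d\geq 0\,\},\qquad Q_R=[-R,R]^{d-1}\times[0,2R].
\]

\subsection*{Majority Games}

Consider three independent events whose probabilities sum to $t\leq 1/2$. Then
\begin{equation}\label{eq:prob}
\Pr(\text{exactly one occurs})\geq t(1-t)\geq \frac t2,
\qquad
\Pr(\text{at least two occur})\leq \frac{t^2}{2}.
\end{equation}
Thus, near a unanimous profile, the payoff is governed by what happens when one player dissents. The division below into unanimity, one dissenter, and complete disagreement is familiar from implementation theory \citep{Mas}, although incentives play no role here.

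\begin{lem}\label{lem:maj}
Let $T=C_1\cup\dots\cup C_m$, where each $C_j$ is a nonempty convex polyhedron in $\R^d$ whose recession cone has nonempty interior. Suppose that $\{x_d\geq 1\}\subseteq T\subseteq\HH$. For every sufficiently large $R$, there are a finite set $A$ and a function $u\colon A^3\to\R^d$ such that
\[
u\bigl(\Delta(A)^3\bigr)=T\cap Q_R.
\]
\end{lem}

\begin{proof}
The recession cone of $C_j$ lies in $\HH$, so it has an interior point $e_j\in Q_1$. Choose $\delta>0$ so that, for every $j$, this cone contains the ball of radius $2\delta$ about $e_j$. For large $R$, the set $C_j$ then contains the ball of radius $\delta R$ about $r_j=Re_j\in Q_R$. In particular, the last coordinate of $r_j$ is at least $\delta R$. We also require $R\geq\max\{8/\delta,8/\delta^2\}$.

A pure strategy is a pair $(j,v)$, where $v$ is a vertex of the polytope $C_j\cap Q_R$. We call $j$ its \emph{label}. Define the payoff to be
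\[
\begin{cases}
\text{the vertex named by player 1} & \text{if the three labels are equal},\\
r_j & \text{if exactly two labels are equal to $j$},\\
r_1 & \text{if the three labels are distinct}.
\end{cases}
\]
If all players use label $j$, player~1 can produce any point of $C_j\cap Q_R$. Hence the range contains $T\cap Q_R$. It is contained in $Q_R$, so it remains to show that $x=u(\sigma)$ belongs to $T$ for every profile $\sigma$.

Let $\varepsilon$ be the probability that the labels are not all equal. Then $x_d\geq\varepsilon\delta R$, and so $x\in T$ if $\varepsilon\geq 1/(\delta R)$. Suppose that $\varepsilon<1/(\delta R)$, and let $p_i(j)$ be the probability that player~$i$ uses label $j$. Since
\[
1-\varepsilon=\sum_j p_1(j)p_2(j)p_3(j),
\]
there is a $j$ with $p_2(j)p_3(j)\geq 1-\varepsilon$. Put $t_i=1-p_i(j)$. We have $t_2,t_3\leq\varepsilon$ and $t_1(1-\varepsilon)\leq\varepsilon$. Therefore
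\[
t=t_1+t_2+t_3\leq 4\varepsilon<\frac{4}{\delta R}\leq\frac12.
\]

Conditional on all labels being $j$, the expected payoff lies in $C_j$. This settles the case $t=0$. If $t>0$, let $y$ be the expected payoff conditional on the complementary event. By~\eqref{eq:prob}, the conditional probability that at least two labels differ from $j$ is at most $t$, and otherwise the payoff is $r_j$. As $Q_R$ has diameter $2R$,
\[
\|y-r_j\|\leq 2Rt<8/\delta\leq\delta R.
\]
Thus $y\in C_j$, and $x\in C_j$ by convexity.
\end{proof}

\subsection*{Shadows}

To obtain the convex pieces, we place finitely many light sources below $\HH$ and remove the points that are nearly in the shadow of $L$ from every source. Intersections of shadows are known in computer vision as visual hulls \citep{Lau}.

\begin{lem}\label{lem:shadow}
Let $L\subset\{0\leq x_d<1\}$ be a nonempty compact polyhedron of dimension at most $d-2$. Every neighborhood of $L$ in $\HH$ contains a regular neighborhood $V$ of $L$ in $\HH$ such that $T=\overline{\HH\setminus V}$ has the following properties.
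\begin{enumerate}
\item[(a)] $T$ satisfies the hypotheses of Lemma~\ref{lem:maj}.
\item[(b)] No point $x$ with $x_d>0$ is an extreme point of $T$.
\item[(c)] $T$ is a PL manifold, and $V$ collapses to $L\cup(V\cap\partial\HH)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $L$ as a union of $s$ simplices. In the hyperplane $\{x_d=-1\}$, choose $s(d-1)+1$ points $b_j$, any $d$ of which are affinely independent. Define the closed cones
\[
\Gamma_j=\{\,b_j+\lambda(y-b_j)\mid y\in L,\ \lambda\geq 0\,\}.
\]
We claim that $\HH\cap\bigcap_j\Gamma_j=L$. Suppose that $x\in\HH\setminus L$ lies in every $\Gamma_j$. The line through $b_j$ and $x$ meets $L$ at a point other than $x$. Some simplex $\tau$ of $L$ is met in this way for $d$ values of $j$. The affine hull of $\tau\cup\{x\}$ has dimension at most $d-1$ and contains these $d$ points $b_j$. It must be $\{x_d=-1\}$, which contradicts $x\in\HH$.

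Define the continuous piecewise affine functions
\[
g_j(x)=\dist(x,\Gamma_j),\qquad g=\max_j g_j,\qquad \phi(x)=g(x)-\varepsilon(x_d+1),
\]
where $0<\varepsilon<1$. The set $\{0\leq x_d\leq 1,\ g\leq 2\}$ is bounded, because $\Gamma_1\cap\{x_d\leq 3\}$ is. Enclose it in a box $Z=[-a,a]^{d-1}\times[0,1]$ whose sides it does not meet, and triangulate $Z$ so that $g$ is affine on every simplex. By the claim, $L$ is the subcomplex spanned by the vertices where $g=0$.

For small $\varepsilon$, the function $\phi$ is negative at these vertices and positive at all the others. By (R1), the set $V=\{\,x\in Z\mid\phi(x)\leq 0\,\}$ is a regular neighborhood of $L$. Since $g\leq 2\varepsilon$ on $V$, we may assume that $V$ lies in the prescribed neighborhood and misses the top and the sides of $Z$. Every zero of $\phi$ in $Z$ is a limit of points of $Z$ where $\phi>0$. Hence
\begin{equation}\label{eq:T}
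\begin{aligned}
\HH\setminus V&=\{x_d\geq 1\}\cup\{\,x\in\HH\mid\phi(x)>0\,\},\\
T&=\{x_d\geq 1\}\cup\{\,x\in\HH\mid\phi(x)\geq 0\,\}.
\end{aligned}
\end{equation}

The distance from $x$ to a convex polyhedral cone with apex $b_j$ is a maximum of finitely many linear forms in $x-b_j$, and $g_j$ is a minimum of $s$ such distances. Also, $x_d+1$ is linear in $x-b_j$. It follows that
\[
\{\,x\in\R^d\mid x_d>-1,\ g_j(x)>\varepsilon(x_d+1)\,\}
\]
is a finite union of nonempty open convex polyhedral cones with apex $b_j$. Let $O$ range over all these cones, for all $j$. By~\eqref{eq:T}, the closed set
\[
\{x_d\geq 1\}\cup\bigcup_O\,(\HH\cap\overline O)
\]
contains $\HH\setminus V$ and is contained in $T$, so it equals $T$. If $O$ has apex $b_j$, then $\HH\cap\overline O$ is a nonempty convex polyhedron with recession cone $\overline O-b_j$. This proves (a).

A point of $\HH\cap\overline O$ with $x_d>0$ is interior to a segment of its ray from $b_j$ that lies in $T$. A point with $x_d\geq 1$ lies on a horizontal line in $T$. This proves (b).

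Applying (R1) to $-\phi$ shows that $T$ is a PL manifold. Finally, take the simplices $\tau\not\subset\partial\HH$ of $Z$ on which $\phi$ changes sign, in order of decreasing dimension. Collapsing each cell $\tau\cap V$ from its free face $\tau\cap\{\phi=0\}$ proves (c).
\end{proof}

\begin{thm}\label{thm:real}
Let $n\geq 3$, and let $L\subset\R^n$ be a nonempty compact polyhedron of dimension at most $n-2$. Every neighborhood of $L$ contains a regular neighborhood $V$ for which there is an $n$-player finite strategic game such that $S_{\co}$ is a cube containing $V$ in its interior,
\[
S_{\nc}=S_{\co}\setminus\Int(V),\qquad\text{and}\qquad \ext(S_{\nc})=\ext(S_{\co}).
\]
\end{thm}

\begin{proof}
Payoff regions commute with translations and dilations of the payoffs, so assume that $L\subset\{0<x_n<1\}$. Apply Lemma~\ref{lem:shadow} with $d=n$ and $V\subset\{0<x_n<1\}$. Then apply Lemma~\ref{lem:maj} with $R$ so large that $V\subset\Int(Q_R)$, and give players $4,\dots,n$ one strategy each. We obtain $S_{\nc}=Q_R\setminus\Int(V)$. This set contains $\partial Q_R$, so $S_{\co}=Q_R$, and its extreme points on $\partial Q_R$ are the vertices. By Lemma~\ref{lem:shadow}(b), it has no others.
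\end{proof}

The outer boundary of the cube can be joined to the hole by letting $L$ touch the bottom face.

\begin{cor}\label{cor:ext}
Let $n\geq 3$. The exterior of a nonempty compact polyhedron $L\subset\Sph^n$ of dimension at most $n-2$ is homeomorphic to the noncooperative payoff region of an $n$-player finite strategic game.
\end{cor}

\begin{proof}
We may assume that $\infty\notin L$. A generic linear function has a unique minimizer on $L$. So, after an affine change of coordinates, $L\subset\{0\leq x_n<1\}$ and $L$ meets $\partial\HH$ in exactly one point. Lemmas~\ref{lem:maj} and~\ref{lem:shadow} give, for large $R$, a game for which $S_{\nc}=\overline{Q_R\setminus V}$ is a PL manifold.

Let $D$ be the ball $\Sph^n\setminus\Int(Q_R)$. The closure of $\Sph^n\setminus S_{\nc}$ is $D\cup V$. This is a neighborhood of $L$, and a PL manifold by (R3). It collapses to $D\cup L$ by Lemma~\ref{lem:shadow}(c), and then to $L$ because $D\cap L$ is a point. By (R2), it is a regular neighborhood of $L$.
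\end{proof}

\subsection*{Extreme Points}

We now show that the absence of interior extreme points forces codimension two. The idea that partial convexity bounds the dimension of a spine is classical for smooth domains (see, e.g., \citet{Sha} and \citet{Gro}). Since a payoff region may be singular, we give a combinatorial argument.

\begin{thm}\label{thm:spine}
Let $n\geq 2$, and suppose that no extreme point of $S_{\nc}$ lies in $\Int(S_{\co})$. Then $S_{\gap}$ is homeomorphic to the interior of a regular neighborhood in $\R^n$ of a possibly empty compact polyhedron of dimension at most $n-2$.
\end{thm}

\begin{proof}
The closed semialgebraic set $F=\R^n\setminus S_{\gap}$ has no extreme points. Indeed, a point outside $\Int(S_{\co})$ lies in a closed half-space contained in $F$, and the hypothesis covers the other points of $F$.

Partition $F$ into finitely many semialgebraic $C^1$ manifolds. Consider the pairs $(x,h)$ in which $h$ is a linear function vanishing on the tangent space at $x$ of the piece containing $x$. They form a semialgebraic set of dimension at most $n$. Hence a generic $h\neq 0$ belongs to finitely many pairs, and has finitely many local maximizers on $F$. Fix such an $h$. If $x$ were a local maximizer, $h$ would be constant on a segment in $F$ having $x$ in its interior, and all nearby points of this segment would be local maximizers. So $h$ has no local maximum on $F$.

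Choose a cube $B$ with $S_{\co}\subset\Int(B)$, and apply Lemma~\ref{lem:tri} to $F\cap B$ and $h$. Identify $|K|$ with $B$, and call $h$ the height. Every simplex meeting $\partial B$ belongs to $J$.

For a vertex $v\in\Int(B)$, let $\lk^+(v)$ be the subcomplex of its link spanned by the vertices strictly higher than $v$. We claim that $\lk^+(v)$ is nonempty and connected. Let $\Lambda$ be the set of points of the link that are strictly higher than $v$. The part of the open star strictly higher than $v$ is homeomorphic to $\Lambda\times(0,1)$, and each of its components accumulates at $v$. It contains a small open Euclidean half-ball centered at $v$, which therefore meets every component. So $\Lambda$ is nonempty and connected. It deformation retracts linearly onto $\lk^+(v)$, which proves the claim.

We now enlarge $J$ by elementary expansions, the inverses of elementary collapses, until it contains all vertices and edges of $K$. Treat the heights $c$ of vertices in decreasing order. Assume that all vertices and edges lying strictly above $c$ are present, and let $v\in\Int(B)$ be a vertex of height $c$.

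If $v\in J$, then $J$ contains an edge from $v$ to a higher vertex, because $v$ is not a local maximizer. If $v\notin J$, add $v$ together with one such edge of $K$. Next, suppose that $ww'$ is an edge of $\lk^+(v)$ with $vw$ present and $vw'$ absent. Add $vw'$ and the triangle $vww'$; this is an elementary expansion because $ww'$ is present. By connectedness, repeating this step adds all upward edges at $v$.

Do this for all interior vertices of height $c$. If an edge at constant height $c$ is still absent, its midpoint is in $\Int(B)$ and is not a local maximizer of $h$ on $B$. So the edge lies in a triangle whose third vertex is higher. The other two edges are present, and we add the missing edge with this triangle. This completes the induction. We obtain a complex $J'$ that contains the $1$-skeleton of $K$ and collapses to $J$.

Attach a cone to $\partial K$ to form a PL sphere, and let $\hat J$ and $\hat J'$ be the unions of this cone with $J$ and $J'$. In the barycentric subdivision, let $L$ be spanned by the barycenters of the simplices outside $\hat J'$. These simplices have dimensions between $2$ and $n$, so $\dim L\leq n-2$. Apply (R1) to the function equal to $-1$ at these barycenters and to $1$ at the others, and to its negative. The sphere is then divided along a common boundary into a regular neighborhood $V$ of $L$ and a regular neighborhood of $\hat J'$.

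By (R2), the latter is also a regular neighborhood of $\hat J$. Thus $S_{\gap}$, the complement of $|\hat J|$, is $V$ with an open collar attached, and is homeomorphic to $\Int(V)$. Finally, $V$ lies in the interior of the PL ball $|K|$, which has a PL embedding in $\R^n$.
\end{proof}

Theorems~\ref{thm:real} and~\ref{thm:spine} give the classification, the empty gap being that of a constant game.

\begin{thm}\label{thm:class}
Let $n\geq 3$. The following conditions on a topological space $G$ are equivalent.
\begin{enumerate}
\item[(a)] $G$ is homeomorphic to the correlation gap of an $n$-player finite strategic game with $\ext(S_{\nc})=\ext(S_{\co})$.
\item[(b)] $G$ is homeomorphic to the interior of a regular neighborhood in $\R^n$ of a compact polyhedron of dimension at most $n-2$.
\end{enumerate}
\end{thm}

\section{Examples of Holes of Payoff Regions}
\label{sec:examples}

For three players, the spaces in Theorem~\ref{thm:class} are the finite disjoint unions of open handlebodies. They may be knotted and linked in any way.

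\begin{example}\label{ex:knot}
Apply Theorem~\ref{thm:real} with $n=3$. If $L$ consists of $m$ points, then $S_{\nc}$ is a cube with $m$ closed cavities. If $L$ is a polygonal knot, then the payoffs that require correlation form exactly an open solid torus of that knot type. In both cases, $S_{\nc}$ has just eight extreme points.
\end{example}

The next example shows that the hypothesis of Theorem~\ref{thm:spine} cannot be omitted.

\begin{example}\label{ex:nonfree}
There is a three-player game whose correlation gap is not homotopy equivalent to any graph, connected or not.

\emph{Twelve rays.} Let $q_1,\dots,q_4\in\R^3$ be affinely independent, with indices modulo $4$, and put $d_i=q_{i+1}-q_i$. For a small $\eta>0$, let $D_i$ be the triangle with vertices
\[
q_i-\tfrac14 d_i,\qquad q_i-\eta d_{i+1},\qquad q_i+\tfrac14 d_i+\eta d_{i+1}.
\]
Extend its three sides to rays with directions $d_i+k\eta d_{i+1}$, where $k=2,-4,8$. These rays cross the plane of $D_{i+1}$ transversally at the points $q_{i+1}+k'\eta d_{i+1}$, where $k'=5/2,-5,7$. The relative interior of $D_{i+1}$ contains $q_{i+1}+\lambda d_{i+1}$ for $-1/4<\lambda<1/8$. So each ray of $D_i$ passes through the relative interior of $D_{i+1}$ and misses the rays of $D_{i+1}$.

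As $\eta\to 0$, the triangle $D_i$ tends to the segment $\{\,q_i+\lambda d_i\mid|\lambda|\leq 1/4\,\}$, and the lines of its sides tend to the line $q_iq_{i+1}$. Opposite lines of the quadrilateral are skew. Hence, for small $\eta$, the triangles are disjoint, and the rays of $D_i$ miss $D_{i-1}$, $D_{i+2}$, and the rays of $D_{i+2}$. Let $\Gamma$ be the union of the twelve rays, and put $\kappa=\bigcup_i\partial D_i\subset\Gamma$.

\emph{A surface.} Construct a connected three-sheeted covering $Y\to\R^3\setminus\kappa$ by cutting along the triangles. Sheets $1$ and $2$ are exchanged across $D_1$ and $D_3$, and sheets $1$ and $3$ are exchanged across $D_2$ and $D_4$. Take a cube $B$ containing the triangles in its interior. Let $U$ be a thin closed regular neighborhood of $\Gamma\cup(\R^3\setminus\Int B)$. Then $\Sigma=\partial U$ is a compact surface disjoint from $\Gamma$.

The covering has a section over $U\setminus\kappa$. Choose sheet $1$ outside $B$, and continue inward along the rays. After crossing $D_{i+1}$, every ray of $D_i$ is in the one sheet that is unaffected by $D_i$. So the section extends around $\partial D_i$.

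The frontier of the image of this section is a lift $\tilde\Sigma$ of $\Sigma$. Take a proper path in $Y$, transverse to $\tilde\Sigma$, from infinity in sheet $1$ to infinity in sheet $2$. It begins inside the image and ends outside, so it crosses $\tilde\Sigma$ an odd number of times. Therefore $[\tilde\Sigma]\neq 0$ in $H_2(Y;\Z/2)$. It follows that any open set $G$ with
\begin{equation}\label{eq:sandwich}
\Sigma\subset G\subset\R^3\setminus\kappa
\end{equation}
has a covering space with nonzero second homology modulo $2$. Such a set is not homotopy equivalent to a graph.

\emph{The game.} Write the rays as $\{\,p_j+\lambda e_j\mid\lambda\geq 0\,\}$, for $1\leq j\leq 12$, with the directions given above. For small $\eta$, no two $e_j$ are parallel and $0$ is interior to their convex hull. Choose a vector $e$ outside all planes spanned by two of them. Each of three players chooses an index. The payoff is $p_j$ if all choose $j$, it is $p_j+Me_j$ if exactly two choose $j$, and it is $M^{3/2}e$ if the choices are distinct. Denoting the probabilities of these events by $\alpha_j$, $\beta_j$, and $\gamma$, we have
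\begin{equation}\label{eq:pay}
u(\sigma)=\sum_j(\alpha_j+\beta_j)p_j+M\sum_j\beta_je_j+M^{3/2}\gamma e.
\end{equation}
The region $S_{\nc}$ contains the segments $[p_j,p_j+Me_j]$. Thus $\kappa\subset S_{\nc}$ and $\Sigma\subset\Int(S_{\co})$ for large $M$. To obtain~\eqref{eq:sandwich} for $G=S_{\gap}$, it remains to show that $S_{\nc}$ misses $\Sigma$ for large $M$.

Otherwise, along some sequence $M\to\infty$, there are profiles $\sigma^M\to\sigma^*$ whose payoffs converge to a point $x\in\Sigma$. Dividing~\eqref{eq:pay} by $M$ gives
\[
\gamma(\sigma^*)=0\qquad\text{and}\qquad\sum_j\beta_j(\sigma^*)e_j\in\R e.
\]
The three supports of $\sigma^*$ have no system of distinct representatives. By Hall's theorem, two of them are the same singleton, or their union has at most two elements. In either case at most two $\beta_j(\sigma^*)$ are nonzero, so all vanish by the choice of $e$. The players therefore agree with probability one. By independence, they all use one pure strategy $j$.

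Let $t\to 0$ be the sum of the three probabilities of not choosing $j$ under $\sigma^M$. By~\eqref{eq:prob}, we have $\beta_j\geq t/2$ and $\gamma+\sum_{k\neq j}\beta_k\leq t^2/2$. Applying to~\eqref{eq:pay} a linear form that is $1$ at $e_j$ and $0$ at $e$ shows that $Mt$ is bounded. Hence $M^{3/2}t^2\to 0$, and $x=\lim(p_j+M\beta_je_j)\in\Gamma$. This contradicts $\Sigma\cap\Gamma=\varnothing$.
\end{example}

\section{Applications}
\label{sec:app}

Corollary~\ref{cor:ext} turns questions about the shape of $S_{\nc}$ into questions about exteriors of polyhedra. No hypothesis on extreme points is made in this section.

\subsection*{On the Three-Player Payoff Regions}

The reimbedding theorem of \citet{Fox} states that every compact connected three-dimensional PL submanifold of $\R^3$ is homeomorphic to the exterior in $\Sph^3$ of a nonempty finite graph, which need not be connected.

\begin{thm}\label{thm:three}
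Every compact connected three-dimensional PL submanifold of $\R^3$ is homeomorphic to the noncooperative payoff region of a three-player finite strategic game. The homotopy types of three-player noncooperative payoff regions are exactly those of the compact connected polyhedra in $\R^3$.
\end{thm}

\begin{proof}
The first assertion follows from Fox's theorem and Corollary~\ref{cor:ext}. For the second, apply the first to a regular neighborhood of the polyhedron, and use Remark~\ref{rem:poly} for the converse.
\end{proof}

Homeomorphism cannot be replaced here by ambient isotopy. In contrast with the gap in Example~\ref{ex:knot}, the region itself cannot run along a knot.

\begin{thm}\label{thm:noknot}
If the noncooperative payoff region of a three-player finite strategic game lies in a knotted PL solid torus $X\subset\R^3$, then $H_1(S_{\nc};\Z)\to H_1(X;\Z)$ is zero. In particular, $S_{\nc}\neq X$.
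\end{thm}

\begin{proof}
Enlarge $X$ by a collar so that $S_{\nc}\subset\Int(X)$. If the map is nonzero, Lemma~\ref{lem:loops} gives a closed polygonal path with at most three sides that is nonzero in $H_1(X;\Z)$. Its image cannot lie on a line, so it is the boundary of a nondegenerate triangle, and is unknotted. It lies in no $3$-ball in $X$. But a simple closed polygon in a knotted solid torus that lies in no $3$-ball of that torus is knotted \citep[Section~4D]{Rol}, a contradiction.
\end{proof}

\subsection*{On the Payoff Regions of Four or More Players}

In higher dimensions we replace Fox's theorem by a form of the standard handle-trading argument (see \citet{Wal}).

\begin{thm}\label{thm:high}
Let $n\geq 4$, and let $P\subset\R^n$ be a compact connected polyhedron. There are an $n$-player finite strategic game and an embedding $P\to S_{\nc}$ that induces isomorphisms on integral homology. If $P$ is simply connected, or is homotopy equivalent to a CW complex of dimension at most $n-2$, they can be chosen so that the embedding is a homotopy equivalence.
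\end{thm}

\begin{proof}
Let $V$ be a regular neighborhood of $P$ in $\R^n$, and let $W_1,\dots,W_m$ be the components of $\overline{\Sph^n\setminus V}$. As $V$ is connected and $H_1(\Sph^n)=0$, the Mayer--Vietoris sequence shows that every $\partial W_j$ is connected. Build each $W_j$ from a collar of its boundary by attaching handles in order of increasing index, with no $0$-handles. We absorb the collars into $V$. Let $V_j$ be the union of $V$ and the $1$-handles of $W_j$, and let $Y_j$ be the component of $\partial V_j$ in $W_j$. Since $\dim Y_j\geq 3$, the attaching circles do not separate $Y_j$, and any $2$-handle of $W_j$ can be slid over any other.

Let $V'$ be the union of $V$, all the $1$-handles, and any selection of the $2$-handles. The remaining handles have index at least $2$. Read in reverse order, they form a handle decomposition of the nonempty manifold $\overline{\Sph^n\setminus V'}$ with indices at most $n-2$. This manifold collapses to a polyhedron of dimension at most $n-2$ in its interior. By (R2) and Corollary~\ref{cor:ext}, $V'$ is homeomorphic to a noncooperative payoff region. Since $P\subset V\subseteq V'$, it remains to select the $2$-handles.

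We have $H_1(W_j,\partial W_j)=0$, because this group is a summand of $H_1(\Sph^n,V)=0$. So the boundary map from the free abelian group on the $2$-handles of $W_j$ to that on its $1$-handles is onto. Integer column operations reduce its matrix to $(I\ \ 0)$, and these operations are realized by sliding, reordering, and reorienting $2$-handles. Select, for every $j$, the $2$-handles corresponding to the block $I$. Then $H_*(V',V)=0$, which proves the first assertion.

Under either additional hypothesis, we claim that
\begin{equation}\label{eq:pi}
\pi_1(\partial W_j)\to\pi_1(V)\text{ is onto}\qquad\text{and}\qquad\pi_1(V\cup W_j)=1.
\end{equation}
If $V$ is simply connected, the first statement is trivial. The second holds because $\pi_1(\Sph^n)$ is then the free product of the groups $\pi_1(V\cup W_j)$. Under the other hypothesis, let $\tilde V$ be the universal covering of $V$. Poincar\'e--Lefschetz duality gives
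\[
H_1(\tilde V,\partial\tilde V)\cong H^{n-1}(V;\Z[\pi_1(V)])=0.
\]
Thus $\partial\tilde V$ is connected, which means that $\partial V$ is connected and $\pi_1(\partial V)\to\pi_1(V)$ is onto. Then $m=1$ and $V\cup W_1=\Sph^n$, and~\eqref{eq:pi} follows.

Now $\pi_1(V_j)=\pi_1(V)*F_j$, where $F_j$ is free with one generator for each $1$-handle of $W_j$. By~\eqref{eq:pi}, the map $\pi_1(Y_j)\to\pi_1(V_j)$ is onto, and the attaching circles of the $2$-handles normally generate $\pi_1(V_j)$. So each free generator $z$ of $F_j$ is a product of conjugates of attaching circles and their inverses, with the conjugating loops lying in $Y_j$.

Introduce a cancelling pair of a $2$-handle and a $3$-handle. Slide the new $2$-handle over the old ones as this product prescribes. Because $\dim Y_j\geq 3$, each slide can be made with either sign, along an embedded arc in the required homotopy class whose interior misses the attaching circles. The new attaching circle then represents $z$, up to conjugacy, in $\pi_1(V_j)$.

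Do this for every $z$ and every $j$, and select only the new $2$-handles. Up to homotopy relative to $V$, the space $V'$ is obtained by wedging circles onto $V$ and attaching one disk along each of them. Hence $V\to V'$ is a homotopy equivalence.
\end{proof}

\begin{cor}\label{cor:inv}
Let $n\geq 3$, and consider the noncooperative payoff regions of $n$-player finite strategic games.
\begin{enumerate}
\item[(a)] Their integral cohomology rings are exactly those of the compact connected polyhedra in $\R^n$.
\item[(b)] If $n\geq 4$, their fundamental groups are exactly the finitely presented groups.
\item[(c)] Abelian groups $G_1,G_2,\dots$ are the positive-degree integral homology groups of such a region if and only if they are finitely generated, $G_k=0$ for $k\geq n$, and $G_{n-2}$ and $G_{n-1}$ are free.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:three} and~\ref{thm:high} and Remark~\ref{rem:poly}. That remark also gives necessity in (b) and, with Alexander duality, in (c).

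For sufficiency we recall a standard construction. Given a finite presentation, take a planar polygonal disk $D$ with one hole for each generator, and draw the relators as closed polygons in general position in $D$. Lift them to disjoint height intervals in $D\times[0,1]\subset\R^3$, with each diagram descending. They form an unlink in $\R^3$, so they bound disjoint PL disks with interiors in the upper half of $\R^4$. The union of $D\times[0,1]$ and these disks is a polyhedron in $\R^4$ homotopy equivalent to the presentation complex. Theorem~\ref{thm:high} now gives (b).

Apply this construction to $\langle z\mid z^q\rangle$ and suspend $k-1$ times. We obtain a connected polyhedron in $\R^{k+3}$ whose only reduced homology is $\Z/q$ in degree $k$. Place such polyhedra, with $k\leq n-3$, and spheres of dimensions between $1$ and $n-1$ in disjoint cubes of $\R^n$, and join them in a row by arcs. This realizes every sequence in (c), and Theorem~\ref{thm:three} or~\ref{thm:high} applies.
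\end{proof}

\subsection*{On the Product Numerical Range}

The \emph{product numerical range} of an operator $X$ on a tensor product of Hilbert spaces is the set of values $\langle X\psi,\psi\rangle$ at unit product vectors $\psi$. Three factors already allow any number of holes.

\begin{cor}
For every $m\geq 1$, there is a diagonal operator on a tensor product of three finite-dimensional Hilbert spaces whose product numerical range is a square with exactly $m$ polygonal holes.
\end{cor}

\begin{proof}
Apply Lemmas~\ref{lem:maj} and~\ref{lem:shadow} with $d=2$ to $m$ points of the strip $\{0<x_2<1\}$, taking $V$ inside this strip. We obtain $u\colon A^3\to\R^2=\mathbb{C}$ whose mixed extension has the required range. Let $X$ be the operator on $(\mathbb{C}^A)^{\otimes 3}$ with diagonal entries $u(a)$. As in \citet[Proposition~6]{Puc}, its value at $\psi_1\otimes\psi_2\otimes\psi_3$ is $u(\sigma)$, where $\sigma_i(a_i)=|\psi_i(a_i)|^2$.
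\end{proof}

\section{Conclusion}

The noncooperative payoff region of a two-player game is contractible. With three players who have a choice, a neighborhood of any compact polyhedron of codimension at least two can be cut out of a cube, with nothing else removed. When the two payoff regions have the same extreme points, these neighborhoods are the only correlation gaps up to homeomorphism. The same construction determines all homotopy types of three-player regions, and all homology groups and cohomology rings for any larger number of players.

Two questions remain open. For $n\geq 4$, we do not know whether every compact connected polyhedron in $\R^n$ is homotopy equivalent to an $n$-player noncooperative payoff region. Nor have we classified the gaps of games with interior extreme points; Example~\ref{ex:nonfree} shows that for three players they include new spaces.

\end{document}
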